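# A Short Proof of the Coding Theorem for Rate-Limited Quantum-to-Classical Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the problem of measuring a memoryless quantum source so that a receiver, given limited communication and limited common randomness, outputs an exactly IID sequence within a distortion budget. Garmaroudi, Pradhan and Chen determined the rate region. We give a short proof of their main theorem, for finite-dimensional sources and finite output alphabets, including the converse and the cardinality bound. Achievability follows from one exact covering lemma, applied once to the source and once to the output. The lemma needs only the Cauchy–Schwarz inequality, the weak law of large numbers and the operator monotonicity of the square root.

The same lemma also yields their continuous-variable theorem, for a source of finite entropy and a continuous, uniformly integrable distortion observable.

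## 1 Introduction

### 1.1 Overview of Recent Works

Optimal transport asks for the cheapest coupling of two given marginals. When the coupling has to be produced through a link of limited rate, the problem becomes lossy source coding with a prescribed output law. Saldi, Linder and Yüksel [3] solved the classical problem with limited common randomness, using Cuff's methods for channel synthesis [4]. Wagner [5] showed how to turn a nearly correct output law into an exact one by modifying the decoder.

For a quantum source the encoder is a measurement. The basic tool here is Winter's measurement compression theorem [6], developed further in [7] and applied to quantum-to-classical (QC) rate distortion in [8]. Garmaroudi, Pradhan and Chen [1] added the output constraint and found the rate region; see also the thesis [2]. Theirs is the only proof of this theorem that we know. It builds a sub-POVM from three layers of projectors and the operator Chernoff bound, and controls the output by classical soft covering. It bounds the distortion through an extra codebook index and the non-feedback measurement compression theorem. It then intersects four constraints and applies Wagner's correction.

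Several of these tools have more recent alternatives. Measurements can be compressed by convex splitting [9] or by likelihood POVMs [10], and sharp quantum soft covering bounds are given in [11, 12]. A proof assembled from likelihood POVMs would still need a quantum soft covering theorem, a comparison of purifications, a passage from the ideal message law to the actual one, and a separate correction of the decoder.

### 1.2 Contributions

We replace all of these steps by Lemma 1. It says that the states of a sufficiently large random codebook can be perturbed slightly so that their *uniform* average is *exactly* the target state. Applied to each row of a codebook, it gives the encoder. Applied to the whole codebook, it gives the decoder. The message is exactly uniform, so the two applications do not interact. Every codebook then satisfies the output constraint, and only the distortion has to be averaged.

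The lemma is proved in full, and its ingredients have the following origins.

- Step 1 is the classical truncation and variance proof of soft covering [13, 4], carried out on the Nussbaum–Szkoła distribution [14]. Its asymptotic conclusion is known [11, 12]. This form of the argument needs no typical projectors, pinching, interpolation or integral representations.
- Step 2 uses the filter and the estimate of Datta and Renner [15, Lemma 5]. The filter also appears in Winter's quantum coupling [16, Proposition 5], and it is completed to a marginal-correcting channel in [17, Appendix D.3.2]. For commuting states, Step 2 is a variant of the correction in [5].

The two-index codebook is that of [3, 4]. The rate inequalities of the converse are the standard ones used in [1, 7]. We finish the converse by compactness, so no continuity property of the rate-distortion function is needed.

Section 2 and Appendix A contain the entire proof of the main theorem. Section 3 and Appendix B treat continuous-variable systems.

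### 1.3 Notation

Logarithms are to base 2, and rates are finite and nonnegative. The trace, Hilbert–Schmidt and operator norms are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|$. A probability mass function (PMF) is identified with a diagonal state. We write $\rho_{w^n}=\rho_{w_1}\otimes\cdots\otimes\rho_{w_n}$. Three standard facts are used.

- **(F1)** $\|AB\|_1\le\|A\|_2\|B\|_2$.
- **(F2)** If $0\le A\le B$, then $\sqrt A\le\sqrt B$.
- **(F3)** If $0\le A\le B$, there is an operator $G$ with $\|G\|\le1$ and $G\sqrt B=\sqrt A$ that vanishes on $\ker B$. Indeed, $\sqrt Bv\mapsto\sqrt Av$ does not increase norms. In finite dimension $G=A^{1/2}B^{-1/2}$, with the inverse taken on the support.

## 2 Finite Dimensional Quantum Systems

### 2.1 System Model and Problem Formulation

Alice holds $n$ copies of a state $\rho$ on a finite-dimensional space $\mathcal H_A$. Each copy is canonically purified by a reference $\mathsf R$. Bob must produce a sequence in $\mathcal X^n$, where $\mathcal X$ is finite. The distortion observable $\Delta\ge0$ acts on $\mathsf RX$, and $\Delta^{(n)}=\frac1n\sum_i\Delta^{\mathsf R_iX_i}$.

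A POVM element $\Lambda$ leaves the reference in the unnormalized state $\sqrt\rho\,\Lambda^T\sqrt\rho$, with the transpose taken in an eigenbasis of $\rho$. Transposition is a bijection on POVMs, so we absorb it into $\Lambda$. For positive operators $\theta_j$ we have the familiar correspondence [18]

$$
\theta_j=\sqrt\rho\,\Lambda_j\sqrt\rho\ \text{ for some POVM }\{\Lambda_j\}
\quad\Longleftrightarrow\quad \sum_j\theta_j=\rho. \tag{1}
$$

To go from right to left, take $G_j\sqrt\rho=\sqrt{\theta_j}$ from (F3). The operators $\Lambda_j=G_j^\dagger G_j$ sum to the support projector of $\rho$. Adding the kernel projector to one of them gives a POVM.

**Definition 1 (Coding scheme).** An $(n,R,R_c)$ scheme has a message set $\mathcal L$ of size $\lfloor2^{nR}\rfloor$ and a set $\mathcal M$ of size $\lfloor2^{nR_c}\rfloor$. The common randomness $M$ is uniform on $\mathcal M$ and independent of the source. Given $M=m$, Alice measures a POVM $\{\Upsilon_l^{(m)}\}_{l\in\mathcal L}$ and sends the outcome $L$. Bob draws $X^n$ from a PMF $\mathcal D_n(\cdot|L,M)$. The induced state is

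$$
\tau_{\rm ind}=\frac1{|\mathcal M|}\sum_{l,m}\sqrt{\rho^{\otimes n}}\,\Upsilon_l^{(m)}\sqrt{\rho^{\otimes n}}\otimes\mathcal D_n(\cdot|l,m), \tag{2}
$$

and the distortion of the scheme is $\operatorname{Tr}[\Delta^{(n)}\tau_{\rm ind}]$.

### 2.2 Main Results: The Achievable Rate Region

Fix a PMF $Q_X$ and a distortion level $D$.

**Definition 2 (Achievable region).** A pair $(R,R_c)$ is achievable if, for every $\epsilon>0$ and all sufficiently large $n$, some $(n,R,R_c)$ scheme has $X^n\sim Q_X^n$ exactly and distortion at most $D+\epsilon$. The closure of the set of achievable pairs is $\mathcal R(D,\rho\|Q_X)$.

**Definition 3 (Single-letter region).** A *decomposition* consists of a random variable $W\sim P_W$ on a finite set $\mathcal W$, states $\rho_w$ and PMFs $q_w$ on $\mathcal X$, such that $\mathbb E\rho_W=\rho$ and $\mathbb Eq_W=Q_X$. We put

$$
\tau=\mathbb E[\rho_W\otimes q_W],\qquad I(\mathsf R;W)=H(\rho)-\mathbb EH(\rho_W),\qquad I(W;X)=H(Q_X)-\mathbb EH(q_W).
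$$

The region $\mathcal R_I(D,\rho\|Q_X)$ is the closure of the set of pairs that satisfy

$$
R\ge I(\mathsf R;W),\qquad R+R_c\ge I(W;X),\qquad \operatorname{Tr}[\Delta\tau]\le D \tag{3}
$$

for some decomposition with $|\mathcal W|\le(\dim\mathcal H_A)^2+|\mathcal X|+1$.

By (1), this is the region defined in [1], with $P_W(w)\rho_w=\sqrt\rho\,\Lambda_w\sqrt\rho$ and $q_w=P_{X|W}(\cdot|w)$.

**Theorem 1** ([1, Theorem 1])**.** *For a finite-dimensional source and a finite output alphabet,*

$$
\mathcal R(D,\rho\|Q_X)=\mathcal R_I(D,\rho\|Q_X).
$$

### 2.3 Proof of Achievability

#### 2.3.1 Exact Covering

**Lemma 1.** *Let $\{P_W(w),\rho_w\}$ be a finite ensemble of finite-dimensional states with mean $\rho$, and let $\chi=H(\rho)-\mathbb EH(\rho_W)$. Suppose that $N=N(n)$ satisfies $\liminf_n\frac1n\log N>\chi$. Draw $W^n(1),\dots,W^n(N)$ independently from $P_W^n$. Then there are states $\sigma_1,\dots,\sigma_N$, depending on the draw, such that*

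$$
\frac1N\sum_j\sigma_j=\rho^{\otimes n}\ \text{ for every draw},\qquad
\mathbb E\,\frac1N\sum_j\|\sigma_j-\rho_{W^n(j)}\|_1\longrightarrow0 .
$$

*If all the $\rho_w$ are diagonal, so are the $\sigma_j$.*

*Proof.* Steps 1 and 2 treat $n=1$ and arbitrary $N$. Write $\rho_j=\rho_{W(j)}$ and $\bar\rho=\frac1N\sum_j\rho_j$.

*Step 1: the average is nearly correct.* Take spectral decompositions $\rho_w=\sum_a aP_{w,a}$ and $\rho=\sum_b b\,\Pi_b$. Give the triple $(w,a,b)$ the probability $P_W(w)\,a\operatorname{Tr}[P_{w,a}\Pi_b]$, and put $Z=\log(a/b)$. Given $w$, the value $a$ has probability $\operatorname{Tr}[\rho_wP_{w,a}]$. The value $b$ has marginal probability $\operatorname{Tr}[\rho\,\Pi_b]$. Hence $a,b>0$ almost surely, and $\mathbb EZ=\chi$.

For $K>0$, split the sum $\rho_w=\sum_{a,b}aP_{w,a}\Pi_b$ according to the size of $a/b$:

$$
\rho_w=F_w\sqrt\rho+\sqrt{\rho_w}\,B_w,\qquad
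F_w=\sum_{0<a\le Kb}\frac a{\sqrt b}\,P_{w,a}\Pi_b,\qquad
B_w=\sum_{a>Kb}\sqrt a\,P_{w,a}\Pi_b .
$$

For fixed $w$, the operators $P_{w,a}\Pi_b$ are orthogonal in the Hilbert–Schmidt inner product, with squared norms $\operatorname{Tr}[P_{w,a}\Pi_b]$. Therefore

$$
\|F_w\|_2^2\le K,\qquad \mathbb E\|B_W\|_2^2=\Pr\{Z>\log K\}.
$$

Insert the splitting into $\bar\rho-\rho=\bar\rho-\mathbb E\rho_W$ and apply (F1) to both parts. Since variances of independent terms add,

$$
\mathbb E\|\bar\rho-\rho\|_1
\le\mathbb E\Big\|\frac1N\sum_jF_{W(j)}-\mathbb EF_W\Big\|_2+2\,\mathbb E\|B_W\|_2
\le\sqrt{\frac KN}+2\sqrt{\Pr\{Z>\log K\}}. \tag{4}
$$

*Step 2: the average is made exact.* Fix the draw. The operator $T=\rho+|\bar\rho-\rho|$ dominates both $\rho$ and $\bar\rho$. Let $G$ be the contraction from (F3) with $G\sqrt T=\sqrt\rho$. Then

$$
G\bar\rho G^\dagger\le GTG^\dagger=\rho,\qquad t_j:=1-\operatorname{Tr}[G\rho_jG^\dagger]\ge0 .
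$$

Hence $\rho-G\bar\rho G^\dagger=\big(\frac1N\sum_jt_j\big)\omega$ for a state $\omega$, where we take $\omega=\rho$ if all the $t_j$ vanish. The operators

$$
\sigma_j=G\rho_jG^\dagger+t_j\omega
$$

are states with average exactly $\rho$. They are diagonal if all the $\rho_w$ are.

We have $t_j\le\|\rho_j-G\rho_jG^\dagger\|_1$ and $\rho_j-G\rho_jG^\dagger=(I-G)\rho_j+G\rho_j(I-G)^\dagger$. So (F1) gives

$$
\|\sigma_j-\rho_j\|_1\le2\|\rho_j-G\rho_jG^\dagger\|_1\le4\|(I-G)\sqrt{\rho_j}\|_2 .
$$

Moreover,

$$
\frac1N\sum_j\|(I-G)\sqrt{\rho_j}\|_2^2
\le\operatorname{Tr}[(I-G)T(I-G)^\dagger]
=\|\sqrt T-\sqrt\rho\|_2^2
\le\operatorname{Tr}T-\operatorname{Tr}\rho=\|\bar\rho-\rho\|_1 .
$$

The first inequality uses $\bar\rho\le T$. The second uses $\operatorname{Tr}[\sqrt T\sqrt\rho]\ge\operatorname{Tr}\rho$, which follows from (F2). By Cauchy–Schwarz,

$$
\frac1N\sum_j\|\sigma_j-\rho_j\|_1\le4\sqrt{\|\bar\rho-\rho\|_1}. \tag{5}
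$$

*Step 3: $n$ letters.* Apply (4) and (5) to the product ensemble, with $K=2^{nr}$ and $\chi<r<\liminf_n\frac1n\log N$. Then $K/N\to0$. Eigenvalues and overlaps multiply under tensor products, so $Z$ is now distributed as a sum of $n$ independent copies of the single-letter variable. The weak law of large numbers gives $\Pr\{Z>nr\}\to0$. Thus the right side of (4) tends to zero, and by Jensen's inequality so does the expectation of (5). ∎

#### 2.3.2 Codebook, Encoder and Decoder

Take a decomposition satisfying (3). Since $\mathcal R$ is closed, we may increase $R$ slightly and assume that both rate inequalities are strict. Draw codewords $W^n(l,m)$, for $(l,m)\in\mathcal L\times\mathcal M$, independently from $P_W^n$.

*Encoder.* Since $R>I(\mathsf R;W)$, Lemma 1 applies to the states $\rho_w$ and to each row $\{W^n(l,m)\}_{l\in\mathcal L}$. It gives states $\sigma_{lm}$ with

$$
\frac1{|\mathcal L|}\sum_l\sigma_{lm}=\rho^{\otimes n}\qquad\text{for every }m.
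$$

By (1), there is a POVM $\Upsilon^{(m)}$ whose outcome $l$ leaves the reference in the unnormalized state $\sigma_{lm}/|\mathcal L|$. Alice uses this POVM.

*Decoder.* Since $R+R_c>I(W;X)$, Lemma 1 applies to the diagonal states $q_w$ and to the whole codebook. It gives PMFs $\nu_{lm}$ with

$$
\frac1{|\mathcal L||\mathcal M|}\sum_{l,m}\nu_{lm}=Q_X^n.
$$

Bob uses $\mathcal D_n(\cdot|l,m)=\nu_{lm}$.

#### 2.3.3 Proof of the Output and Distortion Constraints

The induced state (2) is

$$
\tau_{\rm ind}=\frac1{|\mathcal L||\mathcal M|}\sum_{l,m}\sigma_{lm}\otimes\nu_{lm}.
$$

Its output marginal is $Q_X^n$ for every codebook.

Each codeword satisfies $\mathbb E[\rho_{W^n(l,m)}\otimes q_{W^n(l,m)}]=\tau^{\otimes n}$. Since the rows are identically distributed, the triangle inequality and Lemma 1 give

$$
\|\mathbb E\tau_{\rm ind}-\tau^{\otimes n}\|_1
\le\mathbb E\,\frac1{|\mathcal L||\mathcal M|}\sum_{l,m}\Big(\|\sigma_{lm}-\rho_{W^n(l,m)}\|_1+\|\nu_{lm}-q_{W^n(l,m)}\|_1\Big)\longrightarrow0. \tag{6}
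$$

As $\|\Delta^{(n)}\|\le\|\Delta\|$, the expected distortion tends to $\operatorname{Tr}[\Delta\tau]\le D$. So for all large $n$ some codebook has distortion at most $D+\epsilon$. This proves $\mathcal R_I\subseteq\mathcal R$. ∎

### 2.4 Proof of the Converse

Call $\big(I(\mathsf R;W),\,I(W;X),\,\operatorname{Tr}[\Delta\tau]\big)$ the *profile* of a decomposition.

**Lemma 2.** *The set of all profiles is compact, and each profile is attained with $|\mathcal W|\le(\dim\mathcal H_A)^2+|\mathcal X|+1$.*

*Proof.* See Appendix A. ∎

Let $(R,R_c)$ be achievable. Take a scheme with $X^n\sim Q_X^n$ and distortion at most $D+\epsilon$, and put $U=(L,M)$. By (2), the systems $\mathsf R^n$ and $X^n$ are in a product state given $U=u$. Let $\rho_{u,i}$ and $q_{u,i}$ be their $i$-th marginals given $U=u$.

Set $W=(U,J)$, where $J$ is uniform on $\{1,\dots,n\}$ and independent of $U$. This is a decomposition, and $\operatorname{Tr}[\Delta\tau]$ equals the distortion of the scheme. The marginals of $\mathsf R^n$ and $X^n$ are $\rho^{\otimes n}$ and $Q_X^n$, so subadditivity of entropy gives

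$$
\begin{aligned}
nI(\mathsf R;W)&=H(\mathsf R^n)-\sum_iH(\mathsf R_i|U)\le I(U;\mathsf R^n)=I(L;\mathsf R^n|M)\le nR,\\
nI(W;X)&=H(X^n)-\sum_iH(X_i|U)\le I(U;X^n)\le n(R+R_c).
\end{aligned} \tag{7}
$$

Here we used that $M$ is independent of $\mathsf R^n$, and that the mutual information of a classical variable with any system is at most its entropy.

Now let $\epsilon\to0$. By Lemma 2, a subsequence of these profiles converges to a profile that satisfies (3) and is attained within the cardinality bound. Thus $(R,R_c)\in\mathcal R_I$. Since $\mathcal R_I$ is closed, $\mathcal R\subseteq\mathcal R_I$, and Theorem 1 is proved. ∎

## 3 Continuous-Variable Quantum Systems

### 3.1 Generalized Definitions

Let $\mathcal H_A$ be separable, let $H(\rho)<\infty$, and let $\pi$ be a Borel probability measure on $\mathcal X=\mathbb R^k$. The distortion is given by positive self-adjoint operators $\Delta(x)$. They may be unbounded, and we set $\operatorname{Tr}[\sigma\Delta(x)]=\sup_c\operatorname{Tr}[\sigma\min\{\Delta(x),c\}]$.

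A *coupling* $\eta$ is a measurable family of states $\eta_x$ with $\int\eta_x\,d\pi=\rho$. We write

$$
d(\eta)=\int\operatorname{Tr}[\eta_x\Delta(x)]\,d\pi,\qquad \|\eta-\eta'\|_1=\int\|\eta_x-\eta'_x\|_1\,d\pi .
$$

Definitions 1 and 2 carry over, with probability measures as decoders. For a scheme with output law $\pi^n$, the average over $i$ of the joint states of $(\mathsf R_i,X_i)$ is a coupling $\eta$. The distortion of the scheme is $d(\eta)$.

Let $\Theta_x^c$ be the spectral projector of $\Delta(x)$ for $(c,\infty)$. We make two assumptions.

- **(C) Continuity.** The map $x\mapsto(I+\Delta(x))^{-1}$ is strongly continuous.
- **(U) Uniform integrability.** For every $\epsilon>0$ there is a $\delta>0$ such that, for every coupling $\eta$ and every $c>0$,
$$
\int\operatorname{Tr}[\eta_x\Theta_x^c]\,d\pi\le\delta\quad\Longrightarrow\quad\int\operatorname{Tr}[\Theta_x^c\eta_x\Theta_x^c\Delta(x)]\,d\pi\le\epsilon .
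$$

Both follow from the standing assumptions of [1, Section 3]. Trace-norm continuity of $\Delta(x)$ implies (C) by the resolvent identity. Condition (U) is the uniform integrability of [1], restricted to the projectors $\Theta_x^c$ and to measurements with output law $\pi$. Under (C), $\min\{\Delta(x),c\}$ is strongly continuous in $x$ and $\Theta_x^c$ is measurable.

A decomposition now has $W$ on an arbitrary probability space, with measurable states $\rho_w$ and probability measures $q_w$ of means $\rho$ and $\pi$. As in (1), such ensembles correspond to POVMs [21]. Writing $S(\cdot\|\cdot)$ for relative entropy, we have

$$
I(\mathsf R;W)=H(\rho)-\mathbb EH(\rho_W)=\mathbb ES(\rho_W\|\rho),\qquad I(W;X)=\mathbb ES(q_W\|\pi).
$$

The first quantity is the information gain used in [1]. Relative entropy is nonnegative, convex and lower semicontinuous, with respect to the trace norm for states and weak convergence for measures.

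### 3.2 Main Results: The Achievable Rate Region

**Theorem 2** (cf. [1, Theorem 2])**.** *Assume $H(\rho)<\infty$, $D<\infty$, (C) and (U). A pair $(R,R_c)$ lies in the closure of the set of achievable pairs if and only if some decomposition satisfies*

$$
R\ge I(\mathsf R;W),\qquad R+R_c\ge I(W;X),\qquad \mathbb E\int\operatorname{Tr}[\rho_W\Delta(x)]\,q_W(dx)\le D. \tag{8}
$$

The converse is proved in Appendix B.

### 3.3 Proof of Achievability

As before, assume that the rate inequalities are strict. Since $I(W;X)<\infty$, almost every $q_w$ has a density $f_w$ with respect to $\pi$. The coupling $\tau_x=\mathbb E[f_W(x)\rho_W]$ satisfies $d(\tau)\le D$.

*Couplings near $\tau$.* Fix $\epsilon>0$ and take $\delta$ from (U). Choose $c>2D/\delta$, and then $\gamma>0$ with $2\gamma\le\min\{\delta/2,\epsilon/c\}$. For every coupling $\eta$,

$$
\|\eta-\tau\|_1\le2\gamma\quad\Longrightarrow\quad d(\eta)\le D+2\epsilon. \tag{9}
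$$

Indeed, Markov's inequality for $\tau$ gives $\int\operatorname{Tr}[\eta_x\Theta_x^c]\,d\pi\le D/c+2\gamma\le\delta$. So $\Delta(x)\Theta_x^c$ contributes at most $\epsilon$ to $d(\eta)$. The remaining part $\Delta(x)(I-\Theta_x^c)$ has norm at most $c$, and contributes at most $D+2c\gamma$.

*Reduction to finite $\mathcal W$.* The pair $(\rho_W,f_W)$ is a bounded random element of the product of the trace class and $L^1(\pi)$, which is a separable Banach space. Hence its conditional expectation $(\rho',f')$ on a suitable finite partition satisfies

$$
\mathbb E\big[\|\rho_W-\rho'\|_1+\|f_W-f'\|_1\big]\le\gamma .
$$

This finite decomposition has the same means. By convexity, neither information is larger than before. Its coupling $\tau'$ satisfies $\|\tau'-\tau\|_1\le\gamma$.

*The code.* The proof of Lemma 1 applies to both sides of the finite decomposition. On the source side, the series defining $F_w$ and $B_w$ converge in Hilbert–Schmidt norm, and $Z$ is integrable because $\mathbb EH(\rho_W)\le H(\rho)<\infty$. On the output side, read states as densities, the trace as $\int d\pi$, and $\rho$ as the constant $1$. Then take

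$$
Z=\log f_W(X),\qquad F_w=f_w\mathbf 1\{f_w\le K\},\qquad B_w=\sqrt{f_w}\,\mathbf 1\{f_w>K\}.
$$

Section 2.3.2 therefore gives, for every codebook, a scheme with output law exactly $\pi^n$. Let $\bar\eta$ be the expectation of its coupling over the finitely many codebooks. Taking single-letter marginals in (6) gives $\|\bar\eta-\tau'\|_1\to0$. By (9), $d(\bar\eta)\le D+2\epsilon$ for all large $n$. Since $d$ is affine, some codebook has distortion at most $D+2\epsilon$. ∎

## 4 Conclusion

A valid measurement and an exact output law are constraints of the same kind, since each prescribes the average of a family of states. Lemma 1 meets such a constraint while keeping the weights uniform. Two applications of it prove achievability in the coding theorem of [1]. The estimates (4) and (5) contain no dimension, so the same construction serves continuous-variable sources of finite entropy under (C) and (U).

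## Appendix A: Proof of Compactness and the Cardinality Bound

We use the Fenchel–Eggleston–Carathéodory theorem [19, Appendix A]. If $\mathcal C$ is a compact connected subset of a real affine space of dimension $s$, then every point of its convex hull is a convex combination of at most $s$ points of $\mathcal C$. In particular, the convex hull is compact.

Let $\mathcal C$ be the set of points

$$
\big(\sigma,\ q,\ H(\rho)-H(\sigma),\ H(Q_X)-H(q),\ \operatorname{Tr}[\Delta(\sigma\otimes q)]\big),
$$

where $\sigma$ ranges over states and $q$ over PMFs. It is a continuous image of a compact convex set, so it is compact and connected. It lies in an affine space of dimension

$$
\big((\dim\mathcal H_A)^2-1\big)+\big(|\mathcal X|-1\big)+3=(\dim\mathcal H_A)^2+|\mathcal X|+1 .
$$

A triple $v$ is a profile exactly when $(\rho,Q_X,v)$ lies in the convex hull of $\mathcal C$. Both assertions of Lemma 2 follow. ∎

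## Appendix B: Proof of the Converse of Theorem 2

The first line of (7) remains valid because $H(\rho)<\infty$. The second holds in the form $nI(W;X)=\sum_iI(U;X_i)\le I(U;X^n)\le n(R+R_c)$, because the $X_i$ are independent. So for a pair in the closure of the achievable set and every integer $t\ge1$, some finite decomposition satisfies the three inequalities of (8) up to $1/t$. Let $\mu_t$ be the law of its pair $(\rho_W,q_W)$. This is a measure on the Polish space of pairs $(\sigma,q)$, with the trace-norm and weak topologies.

We show that the $\mu_t$ are tight, following the argument of [20]. Given $\epsilon>0$, choose finite-rank projectors $P_j$ and compact sets $C_j\subset\mathcal X$ such that the affine functions

$$
g_j(\sigma,q)=\operatorname{Tr}[\sigma(I-P_j)]+q(\mathcal X\setminus C_j)
$$

satisfy $g_j(\rho,\pi)\le\epsilon4^{-j}$ for $j\ge1$. By Markov's inequality, the closed set $\{g_j\le2^{-j}\text{ for all }j\}$ has $\mu_t$-measure at least $1-\epsilon$ for every $t$. This set is compact: its measures $q$ are uniformly tight, and its states are totally bounded because $\|\sigma-P_j\sigma P_j\|_1\le2^{1-j/2}$.

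By Prokhorov's theorem, a subsequence of $\mu_t$ converges weakly to a law $\mu$. Testing against bounded operators and bounded continuous functions shows that $\mu$ has means $\rho$ and $\pi$. The three functions

$$
S(\sigma\|\rho),\qquad S(q\|\pi),\qquad \sup_c\int\operatorname{Tr}[\sigma\min\{\Delta(x),c\}]\,q(dx)
$$

are nonnegative and lower semicontinuous, the last by (C). Their $\mu$-integrals are therefore at most the lower limits of their integrals along the subsequence. Hence $W=(\sigma,q)\sim\mu$ satisfies (8). ∎
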